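# When Is Test-Time Collaboration Harmless to Every Agent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained classifiers can collaborate at test time by averaging their scores over a network. We ask whether an agent can end up less accurate than it was alone. The task is binary classification with equally likely classes and conditionally independent observations. For calibrated scores, we determine exactly when one weighting of the agents is never worse than another, and how much an agent can lose. It follows that on an undirected graph with two cut vertices, no fixed combination policy makes DeGroot averaging harmless to all agents at all rounds. In contrast, the running average of the iterates, started from Perron-rescaled scores, is harmless on every strongly connected network, and its error tends to the Bayes error of the pooled scores. We then remove the calibration assumption by a local step on held-out data. With high probability, each of $K$ arbitrarily trained agents loses at most $O(\sqrt{\log K/n})$ at every round, where $n$ is its own held-out sample size. This rate is optimal for procedures that end in a common decision.

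## 1 Introduction

Hu, Kayaalp and Sayed [1] proposed a framework in which agents train classifiers separately and combine their scores at test time through the DeGroot model [2]. They argue that collaboration benefits the individual agents by showing that an upper bound on the error improves.

A comparison of upper bounds does not tell an agent whether its actual error will go down. This matters when the classifiers belong to different owners who choose whether to participate. An agent knows little about the quality of the others, and it may not know when communication will stop. We therefore call collaboration *harmless* if no agent, at any round, has a larger probability of error than it has alone, whatever the distributions of the observations.

### 1.1 Main contributions

We assume throughout that there are two equally likely classes and that observations are conditionally independent. We answer three questions.

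- *When can an agent be harmed, and by how much?* For calibrated scores, Theorem 1 characterizes the pairs of weight vectors for which one is always at least as accurate as the other. An agent is safe exactly when its own score has maximal weight. The theorem also gives its exact worst-case error otherwise.
- *Can the combination policy prevent harm?* Theorem 2 shows that no fixed policy can do so on an undirected graph with two cut vertices. Stars are the only trees that admit a harmless policy. Under the doubly-stochastic Metropolis rule, three rounds can take an almost perfect agent almost to chance.
- *Is there a harmless protocol on every network?* Theorem 3 shows that calibrated agents only need to rescale their scores by the Perron vector and average their own past iterates. Theorem 4 extends this to arbitrary classifiers, up to a sampling error that depends on the rest of the network only through $\log K$. Theorem 5 shows that the order of this error is optimal for a common decision.

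### 1.2 Related literature

The closest works are [1] and its extended version [3], which also treats dependent views and finite-precision messages. Their guarantees are margin-based upper bounds on the error. Wu [4] shows that shared nuisance can make communication harmful and tests empirical safeguards, without a certified guarantee. For streaming observations, [5, 6] quantify the asymptotic loss relative to a centralized classifier. In contrast, we compare each agent's actual error with its own stand-alone error, at every round.

The optimality of adding independent log-odds is classical [7], and the resulting error is bounded in [8]. Banerjee and Compte [9] show that agents keep weight on their initial opinions in equilibrium when transmission is noisy. For calibrated predictors with arbitrary dependence, Peng, Garg and Kleinberg [10] prove that nontrivial collaboration can be worse than every participant. Some restriction on dependence is therefore needed.

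We use several known ideas. Rescaling by the Perron vector comes from the NB² strategy in social learning; see [5]. The maximum principle for Green functions is a standard fact about Markov chains [11]. The role of cut vertices recalls Fiedler's analysis of eigenvectors [12]. Our calibration step applies Huber's least favorable distributions [13], used for decentralized detection in [14], to the ROC convex hull [15]. A different cautious calibration, for one classifier, appears in [16]. Theorem 5 adapts a standard lower bound for aggregation [17].

**Notation:** Random scores are set in boldface. $\mathbb P_\pm$ and $\mathbb E_\pm$ condition on the label $\pm1$. The vector $\mathbb 1_B$ is the indicator of a set $B$ of agents, $\mathbb 1_k$ that of agent $k$, and $\mathbb 1$ is the all-ones vector.

## 2 Problem formulation

Each agent $k\in\mathcal K=\{1,\dots,K\}$ observes a testing sample $\boldsymbol h_k$ and computes a real score $\boldsymbol c_k=c_k(\boldsymbol h_k)$. The classifiers are held fixed, so errors are conditional on the data used to build them. Assumptions 1 and 2 in Appendix A.2 are in force throughout.

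A statistic $\boldsymbol\lambda$ predicts the label by its sign, with a fair coin at zero. Its probability of error is denoted by $\operatorname{err}(\boldsymbol\lambda)$. For a nonzero weight vector $w\ge0$, we write

$$
\mathsf P(w)\triangleq\operatorname{err}\Big(\sum_{\ell}w_\ell\boldsymbol c_\ell\Big).
$$

A score is *calibrated* if its law under $\mathbb P_+$ has density $e^{c}$ with respect to its law under $\mathbb P_-$. The exact logit, which the agents in [1] try to learn, is calibrated. So is the zero score of an uninformed agent. A *calibrated model* is a collection of $K$ conditionally independent calibrated scores.

Let $A=[a_{\ell k}]$ be the left-stochastic combination matrix, with Perron vector $\pi$. The agents run

$$
\boldsymbol\lambda_{k,t}=\sum_{\ell}a_{\ell k}\boldsymbol\lambda_{\ell,t-1},\qquad \boldsymbol\lambda_{\ell,0}=s_\ell\boldsymbol c_\ell, \tag{1}
$$

where $s_\ell>0$ are fixed scalings. The rule of [1] has $s_\ell=1$. We write $P_{k,t}\triangleq\operatorname{err}(\boldsymbol\lambda_{k,t})$, so that $P_{k,0}$ is the stand-alone error. Rule (1) is *harmless* if $P_{k,t}\le P_{k,0}$ for all $k$, all $t$ and all calibrated models.

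## 3 Main results

### 3.1 Price of unequal weights

At round $t$, agent $k$ uses the weights $w_\ell=s_\ell[A^t]_{\ell k}$. We begin by comparing arbitrary weight vectors.

**Theorem 1 (Comparison of weights).** *Let $v,w\ge0$ be nonzero.*

*(a) The inequality $\mathsf P(v)\le\mathsf P(w)$ holds for all calibrated models if and only if*

$$
v=\alpha w+u,\qquad \alpha\ge0,\quad u\ge0,\quad u_\ell=\max_m u_m\ \text{ whenever } w_\ell>0. \tag{2}
$$

*In particular, $\mathsf P(v)\le \mathsf P(\mathbb 1_k)$ for all calibrated models if and only if $v_k=\max_\ell v_\ell$.*

*(b) Let $\theta=w_k/\max_\ell w_\ell$ and $0<p<1/2$. Over calibrated models in which agent $k$ alone has error $p$,*

$$
\sup\,\mathsf P(w)=\Psi_\theta(p)\triangleq\frac{p^\theta}{p^\theta+(1-p)^\theta}. \tag{3}
$$

Thus an agent whose weight is a fraction $\theta$ of the largest one keeps, in the worst case, exactly that fraction of its log-odds of being correct. The number of agents and the remaining weights play no role.

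The supremum in (3) is approached with scores that are symmetric between the two classes. The population version of the debiasing step in [1] leaves such scores unchanged, so this harm persists under perfect training.

### 3.2 Limits of DeGroot averaging

A cut vertex is an agent whose removal disconnects the graph. The Metropolis rule sets $a_{\ell k}=1/\max\{|\mathcal N_k|,|\mathcal N_\ell|\}$ for distinct neighbors and puts the remaining weight on the diagonal. Here $\mathcal N_k$ is the neighborhood of $k$, including $k$.

**Theorem 2 (Unavoidable harm).** *Let the graph be undirected.*

*(a) If it has at least two cut vertices, then no choice of $A$ and $s$ makes (1) harmless. A tree admits a harmless choice if and only if it is a star.*

*(b) For any $0<p<p'<1/2$, there are a tree, a calibrated model and an agent $k$ such that the Metropolis rule with $s=\mathbb 1$ gives $P_{k,0}=p$ and $P_{k,3}>p'$.*

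*(c) Suppose that $A$ is symmetric, $s=\mathbb 1$, and $P_{k,t+1}\le P_{k,t}$ for all $k$, $t$ and calibrated models. Then the graph has diameter at most two.*

Doubly-stochastic policies give the best bound in [1], and for calibrated scores their limit is Bayes optimal. Part (b) shows that they can still be very harmful on the way to that limit. Part (c) shows that steady improvement over the rounds, as observed on average in [1], is rarely guaranteed for every agent.

### 3.3 A harmless protocol for calibrated agents

We keep recursion (1), take $s_k=1/\pi_k$, and let each agent predict from the running average

$$
\bar{\boldsymbol\lambda}_{k,t}\triangleq\frac1{t+1}\sum_{r=0}^t\boldsymbol\lambda_{k,r},\qquad \bar P_{k,t}\triangleq\operatorname{err}(\bar{\boldsymbol\lambda}_{k,t}). \tag{4}
$$

This needs one extra register and no extra messages. Only the ratios of the $s_k$ matter. Hence $s=\mathbb 1$ works for doubly-stochastic $A$, and $s_k=1/|\mathcal N_k|$ works for the simple averaging rule on an undirected graph.

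Define the transition matrix $T(\ell,m)\triangleq a_{\ell m}\pi_m/\pi_\ell$, and let

$$
G_t\triangleq\sum_{r=0}^tT^r,\qquad \theta_{\ell k,t}\triangleq\frac{G_t(\ell,k)}{G_t(k,k)},\qquad b_\ell\triangleq-\log\mathbb E_-e^{\boldsymbol c_\ell/2}.
$$

For a calibrated score, $b_\ell\ge 0$ is the Bhattacharyya distance between its two conditional laws.

**Theorem 3 (Running averages are harmless).** *For every calibrated model, every agent $k$ and every $t\ge0$,*

$$
\bar P_{k,t}\le P_{k,0}\qquad\text{and}\qquad \bar P_{k,t}\le\exp\Big\{-\sum_\ell\theta_{\ell k,t}\,b_\ell\Big\}. \tag{5}
$$

*As $t\to\infty$, $\theta_{\ell k,t}\to1$ and $\bar P_{k,t}$ tends to the Bayes error $\mathsf P(\mathbb 1)$ of all $K$ scores. If $A$ is symmetric and positive semidefinite, then $\theta_{\ell k,t}\ge1-H_{\ell k}/(t+1)$, where $H_{\ell k}$ is the mean hitting time of $k$ from $\ell$ under $T$.*

*Conversely, let $(q_0,\dots,q_t)$ be a probability vector such that $\sum_rq_r\boldsymbol\lambda_{k,r}$ is harmless for every doubly-stochastic $A$ of every size. Then $q_0\ge1/(t+1)$, with equality only for the running average.*

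The second bound in (5) holds from round zero, whereas the finite-round bound in [1] requires a minimum number of rounds. The converse explains the cost of harmlessness. An average whose coefficients ignore the network cannot forget the initial score faster than $1/(t+1)$, while DeGroot averaging converges geometrically.

### 3.4 Arbitrarily trained classifiers

Now let $f_k$ be any real-valued classifier. It need not be bounded, calibrated or better than chance. Agent $k$ holds out $n_k$ samples from each class. For $0<\eta<1$, set

$$
\varepsilon_k\triangleq\sqrt{\frac{\log(4K/\eta)}{2n_k}}.
$$

In place of debiasing, each agent performs the following *cautious calibration*. It moves its empirical ROC curve right and down by $\varepsilon_k$ and takes the concave hull with the diagonal. It then uses the logarithm of the slope of that hull as its score $c_k$. Appendix A.1 gives the details and defines a number $\widehat b_k$ computed from the same hull.

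For $B\subseteq\mathcal K$, let $P^\star(B)$ be the infimum of the error over all rules, possibly randomized, that are nondecreasing in the outputs $(f_\ell(\boldsymbol h_\ell))_{\ell\in B}$. Thus $P^\star(\{k\})$ is the error of $f_k$ with its best threshold. For larger $B$, the benchmark includes the consensus rule of [1] and every weighted vote with nonnegative weights.

**Theorem 4 (Distribution-free guarantee).** *Suppose that Assumption 3 also holds, and that the agents use cautious calibration followed by (4). With probability at least $1-\eta$ over the held-out data, for all $k$ and $t$,*

$$
\bar P_{k,t}\le P^\star(\{k\})+2\varepsilon_k\qquad\text{and}\qquad \bar P_{k,t}\le\exp\Big\{-\sum_\ell\theta_{\ell k,t}\,\widehat b_\ell\Big\}. \tag{6}
$$

*On the same event, $\limsup_t\bar P_{k,t}$ and the error of the common limit statistic $\sum_\ell\boldsymbol c_\ell$ are both at most*

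$$
\min_{B\ne\emptyset}\Big\{P^\star(B)+2\sum_{\ell\in B}\varepsilon_\ell\Big\}. \tag{7}
$$

The first bound in (6) does not involve the topology, the round, or the quality and sample sizes of the other agents. In particular, their calibration errors do not accumulate. The second bound quantifies the benefit in terms of the held-out data. Neither needs a margin condition or a complexity bound on the classifiers.

**Theorem 5 (Optimality of the rate).** *Let $K>12$ and $n_k=n$ for all $k$. Consider any procedure, even a centralized one, that maps the classifiers and all held-out data to one common decision rule. There is a model satisfying Assumptions 1 and 3 in which, with probability at least $1/2$, the error of this rule is at least*

$$
\min_kP^\star(\{k\})+\min\Big\{\frac14,\sqrt{\frac{\log(K/12)}{32n}}\Big\}.
$$

For fixed $\eta$, this matches the order of (7) with singleton sets $B$. As regards protecting the best agent, central access to all held-out data can therefore improve the worst-case guarantee by at most a constant factor.

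## 4 Numerical illustration

The following values come from closed-form expressions. Take the tree of Appendix A.3.3 with $d=20$, which has 382 agents, and use the Metropolis rule.

The root has the calibrated score $\pm\log99$, so its error alone is 1%. The leaf attached to the root has the calibrated score $\pm\log(7/3)$, with error 30%. All other agents are uninformed. The root follows the leaf once the ratio of the leaf's weight to its own exceeds $\log 99/\log(7/3)\approx5.42$.

| Round $t$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Weight ratio, DeGroot | 0 | 1 | 1 | 5.51 |
| Error of the root, DeGroot | 1% | 1% | 1% | 30% |
| Weight ratio, running average | 0 | 0.045 | 0.087 | 0.129 |
| Error of the root, running average | 1% | 1% | 1% | 1% |

The root's score disperses quickly into the large subtrees, while the leaf retains its score and keeps sending it back. The running average retains the root's own score.

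## 5 Concluding remarks

With conditionally independent observations, DeGroot averaging can harm an agent even when all classifiers are perfectly trained. Cautious calibration, Perron rescaling and a running average remove this harm, up to sampling error, without joint training or additional messages.

We have not classified the graphs with at most one cut vertex that admit a harmless DeGroot policy. Extending Theorem 4 to several classes or to time-varying graphs also remains open.

## A Technical Appendices

### A.1 Definitions

**Errors.** A rule $\varphi$ with values in $[0,1]$ gives the probability of predicting $+1$. Its error is $\frac12\mathbb E_+[1-\varphi]+\frac12\mathbb E_-\varphi$. A statistic $\boldsymbol\lambda$ corresponds to the rule $\chi(\boldsymbol\lambda)$, where $\chi(x)$ equals $0,\frac12,1$ for $x<0$, $x=0$, $x>0$, respectively.

**Two-point scores.** For $y,y'>0$, there is a unique calibrated score with values $y$ and $-y'$. It satisfies

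$$
\mathbb P_-(\boldsymbol c=y)=\frac{1-e^{-y'}}{e^y-e^{-y'}},\qquad \frac1{1-2\operatorname{err}(\boldsymbol c)}=\frac{\coth(y/2)+\coth(y'/2)}2. \tag{8}
$$

The first identity follows from $\mathbb E_-e^{\boldsymbol c}=1$. The second follows from $1-2\operatorname{err}(\boldsymbol c)=(e^y-1)\mathbb P_-(\boldsymbol c=y)$.

**Cautious calibration.** We drop the agent index. Let $\widehat x(\tau)$ and $\widehat y(\tau)$ be the fractions of held-out negative and positive samples with $f>\tau$. Let $R$ be the least concave majorant on $[0,1]$ of $(0,0)$, $(1,1)$ and the points

$$
\big(\widehat x(\tau)+\varepsilon,\ \widehat y(\tau)-\varepsilon\big)\quad\text{with}\quad \widehat x(\tau)+\varepsilon<\widehat y(\tau)-\varepsilon .
$$

These finitely many points lie in $(0,1)^2$. Hence $R$ is piecewise linear with finite positive slopes, and $R(x)\ge x$.

Denote its vertices by $(0,0)=(x_0,y_0),\dots,(x_m,y_m)=(1,1)$. The interior vertices come from thresholds $\tau_1>\dots>\tau_{m-1}$. With $\tau_0=\infty$ and $\tau_m=-\infty$, define

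$$
c(h)\triangleq\xi_j\triangleq\log\frac{y_j-y_{j-1}}{x_j-x_{j-1}}\quad\text{if }\ \tau_j<f(h)\le\tau_{j-1},
$$

$$
\widehat b\triangleq-\log\sum_{j=1}^m\sqrt{(x_j-x_{j-1})(y_j-y_{j-1})}.
$$

By concavity, $\xi_1>\dots>\xi_m$. If no shifted point lies above the diagonal, then $c\equiv0$.

### A.2 Assumptions

**Assumption 1 (Testing samples).** *The two labels are equally likely, and $\boldsymbol h_1,\dots,\boldsymbol h_K$ are independent given the label.*

**Assumption 2 (Network).** *The matrix $A$ is left-stochastic, with $a_{\ell k}>0$ for every link from $\ell$ to $k\neq\ell$ and $a_{\ell k}=0$ for distinct agents with no such link. The graph is strongly connected, and some $a_{kk}$ is positive. Consequently $[A^t]_{\ell k}\to\pi_\ell>0$.*

**Assumption 3 (Held-out data).** *Given the trained classifiers, the held-out samples of each class at each agent are i.i.d. from that agent's class-conditional distribution. The test example is independent of all training and held-out data. Held-out sets of different agents may be dependent.*

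### A.3 Proofs

#### A.3.1 Two preliminary lemmas

**Lemma A (Adding exact evidence).** *In a calibrated model, let $\boldsymbol\Lambda_B=\sum_{\ell\in B}\boldsymbol c_\ell$, and let $\boldsymbol\lambda$ be any function of the scores in $B$. Then $\operatorname{err}(\boldsymbol\Lambda_B)\le\operatorname{err}(\boldsymbol\lambda)$, and $\operatorname{err}(\boldsymbol\lambda+a\boldsymbol\Lambda_B)\le\operatorname{err}(\boldsymbol\lambda)$ for every $a\ge0$.*

*Proof.* By independence, the likelihood ratio of the scores in $B$ is $e^{\boldsymbol\Lambda_B}$. Therefore

$$
\operatorname{err}(\boldsymbol\lambda)=\tfrac12-\tfrac12\mathbb E_-\big[\chi(\boldsymbol\lambda)(e^{\boldsymbol\Lambda_B}-1)\big]. \tag{9}
$$

Replacing $\boldsymbol\lambda$ by $\boldsymbol\Lambda_B$ or by $\boldsymbol\lambda+a\boldsymbol\Lambda_B$ can only increase $\chi$ where $\boldsymbol\Lambda_B>0$, and can only decrease it where $\boldsymbol\Lambda_B<0$. ∎

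We say that $\boldsymbol c$ *dominates* $\tilde{\boldsymbol c}$ if it is stochastically larger under $\mathbb P_+$ and stochastically smaller under $\mathbb P_-$.

**Lemma B (Domination).** *Let $(\boldsymbol c_\ell)$ and $(\tilde{\boldsymbol c}_\ell)$ be two conditionally independent families, with $\boldsymbol c_\ell$ dominating $\tilde{\boldsymbol c}_\ell$ for every $\ell$. Then $\operatorname{err}(\sum_\ell w_\ell\boldsymbol c_\ell)\le\operatorname{err}(\sum_\ell w_\ell\tilde{\boldsymbol c}_\ell)$ for all $w\ge0$.*

*Proof.* Under each label, couple each pair monotonically, independently across agents. Then use that $\chi$ is nondecreasing. ∎

#### A.3.2 Proof of Theorem 1

**Sufficiency in (a).** Let $S$ be the support of $w$. If $u=0$, then $v$ is a positive multiple of $w$ and the errors agree. Otherwise, decompose $u$ along its upper level sets:

$$
u=\sum_{j=1}^Ja_j\mathbb 1_{B_j},\qquad a_j>0,\qquad S\subseteq B_1\subset\dots\subset B_J.
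$$

Start from $\alpha w$ and add these terms in order. Before the $j$-th addition, the statistic depends only on scores in $B_j$, so Lemma A shows that the error does not increase. If $\alpha=0$, the first step is $\mathsf P(\mathbb 1_{B_1})\le\mathsf P(w)$, which is also in Lemma A.

**Necessity in (a).** Assume that $\mathsf P(v)\le\mathsf P(w)$ always holds. Then $v_\ell>0$ on $S$. Otherwise, making only agent $\ell$ informative would give $\mathsf P(v)=1/2>\mathsf P(w)$.

For $x\in\mathbb R^K$, consider the following model. If $x_\ell\ne0$, agent $\ell$ has the two-point score with values $x_\ell$ and $-M\operatorname{sgn}x_\ell$. The other agents are uninformed. By (8), as $M\to\infty$, the probabilities of the configuration $x$ under the two labels tend to

$$
m_+(x)=e^{-\sum_\ell\max(-x_\ell,0)},\qquad m_-(x)=e^{-\sum_\ell\max(x_\ell,0)}=m_+(x)\,e^{-\mathbb 1^\top x}.
$$

A given score equals $-M$ under $\mathbb P_+$, or $M$ under $\mathbb P_-$, with probability at most $e^{-M}$. Outside these events, every configuration other than $x$ contains an extreme score, and all its extreme scores have the correct sign. Thus, for any $z\ge0$ that is positive on the support of $x$,

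$$
2\mathsf P(z)\longrightarrow
\begin{cases}m_-(x)&\text{if }z^\top x>0,\\ m_+(x)&\text{if }z^\top x<0.\end{cases} \tag{10}
$$

It follows that no $x$ supported on $S$ satisfies $w^\top x>0$, $\mathbb 1^\top x>0$ and $v^\top x<0$. By adding a small multiple of $\mathbb 1_S$ to $x$, we see that $w^\top x\ge0$ and $\mathbb 1^\top x\ge0$ imply $v^\top x\ge0$. Farkas' lemma gives $\alpha,\beta\ge0$ with $v_\ell=\alpha w_\ell+\beta$ on $S$. If $w$ is constant on $S$, we choose this representation with $\alpha=0$.

It remains to show that $v_j\le\beta$ for $j\notin S$. Suppose that $v_j>\beta$. Choose $x$ supported on $S$ with

$$
\mathbb 1^\top x=1,\qquad w^\top x>0,\qquad v^\top x=\alpha w^\top x+\beta<v_j .
$$

This is immediate if $w$ is constant on $S$. Otherwise $w$ and $\mathbb 1_S$ are linearly independent, so $w^\top x$ can be made arbitrarily small.

Pick $y$ with $v^\top x/v_j<y<1$, and use the model associated with $x-y\mathbb 1_j$. The weights $w$ ignore agent $j$, so (10) gives $2\mathsf P(w)\to m_+(x)e^{-1}$. It also gives $2\mathsf P(v)\to m_+(x)e^{-y}$, which is larger. This contradiction shows that $u=v-\alpha w$ satisfies (2).

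For $w=\mathbb 1_k$, condition (2) is equivalent to $v_k=\max_\ell v_\ell$.

**Part (b).** Normalize $\max_\ell w_\ell=1$. Part (a), applied to an agent of maximal weight, shows that $\mathsf P(w)\le1/2$ in every calibrated model. For $\theta\in\{0,1\}$, the upper bound in (3) follows, and it is attained when all agents other than $k$ are uninformed. Let $0<\theta<1$.

For the lower bound, give agent $k$ the score $\pm x$ with $x=\log\frac{1-p}{p}$. Give an agent of weight one the score $\pm y$ with $y>\theta x$, and let the rest be uninformed. The prediction follows the second agent. Its error $1/(1+e^y)$ tends to $\Psi_\theta(p)$ as $y\downarrow\theta x$.

For the upper bound, first suppose that $\boldsymbol c_k$ takes the values $y$ and $-y'$. Let $\tilde{\boldsymbol c}$ be the calibrated score with values $\theta y$ and $-\theta y'$. Jensen's inequality gives

$$
\mathbb E_-e^{\theta\boldsymbol c_k}\le1=\mathbb E_-e^{\tilde{\boldsymbol c}},\qquad \mathbb E_+e^{-\theta\boldsymbol c_k}\le1=\mathbb E_+e^{-\tilde{\boldsymbol c}}.
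$$

Since $\theta\boldsymbol c_k$ and $\tilde{\boldsymbol c}$ take the same two values, $\theta\boldsymbol c_k$ dominates $\tilde{\boldsymbol c}$. By Lemma B and part (a),

$$
\mathsf P(w)\le\operatorname{err}\Big(\tilde{\boldsymbol c}+\sum_{\ell\ne k}w_\ell\boldsymbol c_\ell\Big)\le\operatorname{err}(\tilde{\boldsymbol c})\triangleq q.
$$

The function $C(z)=\coth(\theta\operatorname{arcoth}z)$ is concave on $(1,\infty)$. Indeed, its derivative at $z=\coth a$ is $\theta\sinh^2a/\sinh^2(\theta a)$, which increases with $a$ and hence decreases with $z$. By (8) and concavity,

$$
\frac1{1-2q}\le C\Big(\frac1{1-2p}\Big)=\frac1{1-2\Psi_\theta(p)},
$$

so $q\le\Psi_\theta(p)$.

For general $\boldsymbol c_k$, recall that every mean-zero law is a mixture of mean-zero laws on at most two points [18]. Apply this to $e^{\boldsymbol c_k}-1$ under $\mathbb P_-$. It expresses $\boldsymbol c_k$ as a mixture of calibrated two-point scores and the zero score, with the same mixing law under both labels.

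The bound holds for every component, including the zero score, because $\Psi_\theta(1/2)=1/2$. Moreover, $\Psi_\theta$ is concave on $[0,1/2]$. Its derivative at $p=1/(1+e^x)$ is $\theta\cosh^2(x/2)/\cosh^2(\theta x/2)$, which increases with $x\ge 0$. Jensen's inequality completes the proof. ∎

#### A.3.3 Proof of Theorem 2

Since $A\pi=\pi$, the matrix $T$ is row-stochastic, and

$$
T^t(\ell,k)=[A^t]_{\ell k}\,\pi_k/\pi_\ell. \tag{11}
$$

**Part (a).** Suppose that (1) is harmless. By Theorem 1, $s_k[A^t]_{kk}\ge s_\ell[A^t]_{\ell k}$ for all $k,\ell,t$. Letting $t\to\infty$ shows that $s_k\pi_k$ is constant. By (11),

$$
T^t(k,k)\ge T^t(\ell,k)\qquad\text{for all }k,\ell,t. \tag{12}
$$

For a connected proper subset $C$ of agents, let $T_C$ be the corresponding principal submatrix, and let $\rho(C)<1$ be its spectral radius. We use two consequences of Perron–Frobenius theory [20]. If $T_C$ is irreducible and $\rho(C)>0$, every entry of $\sum_t\rho(C)^{-t}T_C^t$ is infinite. Also, a proper principal submatrix of an irreducible nonnegative matrix has strictly smaller spectral radius.

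*Claim: if $k$ is a cut vertex, all components of the graph without $k$ have the same spectral radius.*

Suppose not. Let $C_1$ have the largest radius, let $\rho(C_2)<\rho(C_1)$, and put $z_0=1/\rho(C_1)>1$. For the chain $T$ started at $\ell$, let $F_\ell(z)$ be the generating function of the first positive time at which it visits $k$. On each component $C$,

$$
(F_\ell(z))_{\ell\in C}=z(I-zT_C)^{-1}(T(\ell,k))_{\ell\in C},
$$

and

$$
F_k(z)=zT(k,k)+z\sum_{\ell\ne k}T(k,\ell)F_\ell(z).
$$

All these functions are analytic for $|z|<z_0$. As $z\uparrow z_0$, they remain bounded on $C_2$ and diverge on $C_1$. Since $k$ has a neighbor in $C_1$, we also have $F_k(z)\to\infty$.

Fix $\ell\in C_2$. Decomposing paths at their first visit to $k$ gives, for $|z|<1$,

$$
D(z)\triangleq\sum_{t\ge0}\big(T^t(k,k)-T^t(\ell,k)\big)z^t=\frac{1-F_\ell(z)}{1-F_k(z)}. \tag{13}
$$

On $[0,z_0)$, the denominator vanishes only at $z=1$. That zero is simple, and the numerator vanishes there too. Hence the right side has no singularity on $[0,z_0)$.

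By (12), the series has nonnegative coefficients. Pringsheim's theorem [19, Theorem IV.6] states that such a series, if its radius of convergence is finite, is singular at the positive point of its circle of convergence. The radius is therefore at least $z_0$, and $D(z)\ge D(0)=1$ on $[0,z_0)$. But the right side of (13) tends to zero as $z\uparrow z_0$. This proves the claim.

Now let $k\ne k'$ be cut vertices. After removing $k$, let $C$ be the component containing $k'$, and let $E$ be another component. After removing $k'$, let $C'$ be the component containing $k$, and let $E'$ be another component. Then $E\cup\{k\}\subseteq C'$ and $E'\cup\{k'\}\subseteq C$. The claim gives

$$
\rho(E)<\rho(C')=\rho(E')<\rho(C)=\rho(E),
$$

a contradiction.

Every tree that is not a star has two cut vertices. On a star with $K\ge2$ agents and set of leaves $L$, take the Metropolis rule and $s=\mathbb 1$. For $t\ge1$, the center has uniform weights, and a leaf $k$ has the weights

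$$
A^t\mathbb 1_k=\frac{\mathbb 1}{K}+\Big(1-\frac1K\Big)^t\Big(\mathbb 1_k-\frac{\mathbb 1_L}{K-1}\Big).
$$

These are maximal at $k$, so the rule is harmless by Theorem 1.

**Part (b).** Let the root $k$ have $d\ge2$ children. One child, $\ell$, is a leaf. Each other child has $d-1$ leaves as children.

The Metropolis rule gives every edge the weight $a=1/(d+1)$. Internal vertices have self-weight $a$, and leaves have self-weight $da$. Counting walks of length three gives

$$
[A^3]_{kk}=\big(1+2d+(d-1)+d\big)a^3=4d\,a^3,
$$

$$
[A^3]_{\ell k}=(d^2+d+1+d)a^3=(d+1)^2a^3.
$$

The ratio $\theta$ in Theorem 1(b) is thus at most $4d/(d+1)^2$. It tends to zero as $d\to\infty$, so $\Psi_\theta(p)\to1/2$.

**Part (c).** Fix $k$ and put $x_t=A^t\mathbb 1_k$. Choose $t\ge1$ such that $x_t>0$. By Theorem 1(a), $x_{t+1}=\alpha x_t+\beta\mathbb 1$ with $\alpha,\beta\ge0$. Summing the entries gives $\alpha+K\beta=1$.

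Let $Z=A-\mathbb 1\mathbb 1^\top/K$, so that $x_r-\mathbb 1/K=Z^r\mathbb 1_k$ for $r\ge1$. Then $Z^t(Z-\alpha I)\mathbb 1_k=0$. Since $Z$ is symmetric, this implies $Z(Z-\alpha I)\mathbb 1_k=0$.

If $\alpha<1$, then $x_2=\alpha x_1+\beta\mathbb 1>0$. If $\alpha=1$, then $Z-I$ is invertible, so $x_1=\mathbb 1/K>0$. In both cases, every agent is within distance two of $k$. ∎

#### A.3.4 Proof of Theorem 3

By (11), $\bar{\boldsymbol\lambda}_{k,t}$ is a positive multiple of $\sum_\ell\theta_{\ell k,t}\boldsymbol c_\ell$. Let $\boldsymbol\tau\ge0$ be the hitting time of $k$ for the chain $T$ started at $\ell$, and set $G_r=0$ for $r<0$. The strong Markov property gives

$$
G_t(\ell,k)=\mathbb E\,G_{t-\boldsymbol\tau}(k,k)\le G_t(k,k). \tag{14}
$$

Thus $0\le\theta_{\ell k,t}\le1=\theta_{kk,t}$, and Theorem 1(a) gives $\bar P_{k,t}\le P_{k,0}$.

For the second bound, use $\chi(x)\le e^{x/2}$, independence and Jensen's inequality:

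$$
\mathbb E_-\chi\Big(\sum_\ell\theta_{\ell k,t}\boldsymbol c_\ell\Big)\le\prod_\ell\big(\mathbb E_-e^{\boldsymbol c_\ell/2}\big)^{\theta_{\ell k,t}}=e^{-\sum_\ell\theta_{\ell k,t}b_\ell}.
$$

The error under $\mathbb P_+$ has the same bound, because $\mathbb E_+e^{-\boldsymbol c_\ell/2}=\mathbb E_-e^{\boldsymbol c_\ell/2}$.

Since $G_t(\ell,k)/(t+1)\to\pi_k$, all the $\theta_{\ell k,t}$ tend to one. Apply (9) with $B=\mathcal K$. The predictions converge to $\chi(\boldsymbol\Lambda_{\mathcal K})$ where $\boldsymbol\Lambda_{\mathcal K}\ne0$, and the integrand vanishes elsewhere. Dominated convergence gives $\bar P_{k,t}\to\mathsf P(\mathbb 1)$.

If $A$ is symmetric and positive semidefinite, then $T=A$ and $T^r(k,k)$ is nonincreasing in $r$. Hence $G_{t-j}(k,k)\ge(1-\frac j{t+1})G_t(k,k)$ for every $j\ge0$. Substituting in (14) gives the hitting-time bound.

For the converse, take $K>t$ and $A=(1-a)\Pi+aI$, where $\Pi$ is a cyclic shift. As $a\downarrow0$, the weights of agent $k$ tend to $q_0$ on itself and to $q_1,\dots,q_t$ on distinct other agents. Theorem 1(a) forces $q_0\ge q_r$ for all $r$, and the claim follows. ∎

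#### A.3.5 Proof of Theorem 4

The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [21] states that an empirical distribution function of $n$ i.i.d. samples deviates from the true one by more than $\varepsilon$, in supremum norm, with probability at most $2e^{-2n\varepsilon^2}$. By a union bound over agents and classes, with probability at least $1-\eta$ every agent satisfies

$$
|\widehat x(\tau)-\mathbb P_-(f>\tau)|\le\varepsilon,\qquad|\widehat y(\tau)-\mathbb P_+(f>\tau)|\le\varepsilon\qquad\text{for all }\tau. \tag{15}
$$

Fix held-out data for which (15) holds. We compare the network with a calibrated surrogate.

**Step 1: the surrogate is harder than the true model.** For each agent, let $\boldsymbol U$ be uniform on $[0,1]$ under $\mathbb P_-$ and have distribution function $R$ under $\mathbb P_+$. Take these variables to be conditionally independent across agents.

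The log-likelihood ratio $\tilde{\boldsymbol c}=\log R'(\boldsymbol U)$ is calibrated and has Bhattacharyya distance $\widehat b$. It takes the values $\xi_1>\dots>\xi_m$. By (15), for $1\le j<m$,

$$
\mathbb P_-(\boldsymbol c\ge\xi_j)=\mathbb P_-(f>\tau_j)\le x_j=\mathbb P_-(\tilde{\boldsymbol c}\ge\xi_j),
$$

$$
\mathbb P_+(\boldsymbol c\ge\xi_j)=\mathbb P_+(f>\tau_j)\ge y_j=\mathbb P_+(\tilde{\boldsymbol c}\ge\xi_j).
$$

Thus $\boldsymbol c_\ell$ dominates $\tilde{\boldsymbol c}_\ell$ for every $\ell$. By Lemma B,

$$
\mathsf P(w)\le\tilde{\mathsf P}(w)\qquad\text{for all nonzero }w\ge0, \tag{16}
$$

where the tilde denotes errors in the surrogate model.

**Step 2: the surrogate is not much harder.** We show that

$$
\tilde{\mathsf P}(\mathbb 1_B)\le P^\star(B)+2\sum_{\ell\in B}\varepsilon_\ell. \tag{17}
$$

For each agent, define $\tilde{\boldsymbol f}=\sup\{\tau:\widehat x(\tau)+\varepsilon>\boldsymbol U\}\in(-\infty,\infty]$. Since $\widehat x$ is nonincreasing and right-continuous, $\tilde{\boldsymbol f}>\tau$ holds exactly when $\boldsymbol U<\widehat x(\tau)+\varepsilon$. Therefore

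$$
\mathbb P_-(\tilde{\boldsymbol f}>\tau)\le\widehat x(\tau)+\varepsilon\le\mathbb P_-(f>\tau)+2\varepsilon,
$$

$$
\mathbb P_+(\tilde{\boldsymbol f}>\tau)=R\big(\min\{1,\widehat x(\tau)+\varepsilon\}\big)\ge\widehat y(\tau)-\varepsilon\ge\mathbb P_+(f>\tau)-2\varepsilon.
$$

The first inequality in the last line holds by construction if the shifted point is above the diagonal. Otherwise it follows from $R(x)\ge x$.

These comparisons extend by limits to all upper sets. Integrating over level sets, every nondecreasing $g$ with values in $[0,1]$ satisfies

$$
\mathbb E_-g(\tilde{\boldsymbol f})\le\mathbb E_-g(f)+2\varepsilon,\qquad\mathbb E_+g(\tilde{\boldsymbol f})\ge\mathbb E_+g(f)-2\varepsilon.
$$

Let $\varphi$ be a nondecreasing rule on the outputs in $B$, extended to infinite arguments by monotone limits. Replace the $f_\ell$ by the $\tilde{\boldsymbol f}_\ell$ one at a time. By conditional independence, the error increases by at most $2\sum_{\ell\in B}\varepsilon_\ell$.

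The resulting rule depends only on $(\boldsymbol U_\ell)_{\ell\in B}$, whose Bayes error is $\tilde{\mathsf P}(\mathbb 1_B)$. Taking the infimum over $\varphi$ proves (17).

**Step 3: conclusion.** Apply Theorem 3 to the surrogate model. Together with (16) and (17), it gives

$$
\bar P_{k,t}\le\tilde{\mathsf P}\big((\theta_{\ell k,t})_\ell\big)\le\tilde{\mathsf P}(\mathbb 1_k)\le P^\star(\{k\})+2\varepsilon_k,
$$

as well as the exponential bound in (6). It also gives $\limsup_t\bar P_{k,t}\le\tilde{\mathsf P}(\mathbb 1)$, while $\mathsf P(\mathbb 1)\le\tilde{\mathsf P}(\mathbb 1)$ by (16). Finally, $\tilde{\mathsf P}(\mathbb 1)\le\tilde{\mathsf P}(\mathbb 1_B)$ by Lemma A, so (7) follows from (17). ∎

#### A.3.6 Proof of Theorem 5

Let all features lie in $\{\pm1\}$, let $f_\ell(h)=h$, and draw all held-out samples independently. Put

$$
\Delta=\min\Big\{\frac12,\sqrt{\frac{\log(K/12)}{8n}}\Big\}.
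$$

In model $J\in\mathcal K$, the feature of agent $J$ equals the label with probability $\frac12+\Delta$, and all other features are uniform. Thus $\min_kP^\star(\{k\})=\frac12-\Delta$. Let $\mathbb Q_J$ be the law of the held-out data in this model, and let $\mathbb Q_0$ be their law when all features are uniform.

Let $\varphi:\{\pm1\}^K\to[0,1]$ be the rule returned by the procedure, and define

$$
g_\ell=2^{-K}\sum_h\big(2\varphi(h)-1\big)h_\ell .
$$

In model $J$, the error of $\varphi$ is $\frac12-\Delta g_J$. Parseval's identity gives $\sum_\ell g_\ell^2\le1$, so the data-dependent set $S=\{\ell:g_\ell>1/2\}$ has at most three elements.

The likelihood ratio $d\mathbb Q_J/d\mathbb Q_0$ has second moment $(1+4\Delta^2)^{2n}\le e^{8n\Delta^2}\le K/12$. By the Cauchy–Schwarz and Jensen inequalities,

$$
\frac1K\sum_J\mathbb Q_J(J\in S)\le\sqrt{\frac K{12}\cdot\frac1K\sum_J\mathbb Q_0(J\in S)}\le\frac12.
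$$

Hence, for some $J$, we have $g_J\le1/2$ with probability at least $1/2$. On that event, the error exceeds $\frac12-\Delta$ by at least $\Delta/2$. ∎
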